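# A Sharp Mesh Grading Threshold for Finite Element Adjoint States in Optimally Controlled Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider piecewise linear finite elements for the distributed optimal control of the planar obstacle problem. The discrete adjoint states are known to converge weakly in $H^1$, and we ask when they converge strongly. For a convex polygon, a zero upper obstacle, a nonnegative desired state, and shape regular nonobtuse meshes, the continuous and discrete problems are uniquely solvable. Our first main result gives strong convergence in this setting whenever the smallest mesh size is bounded below by a fixed power of the largest.

Our second main result shows that this condition is sharp. If the power may tend to infinity, however slowly, there are a fixed force in $L^2$ and nested bisection meshes of the square on which the squared $H^1$-error of the adjoint state has a positive limit. This limit is the pairing $\langle\mu,p\rangle$ of multiplier and adjoint state, the largest value that C-stationarity allows. On the same meshes the residual estimator of Gaevskaya, Hintermüller, Hoppe, and Löbhard tends to zero, so the consistency error in their reliability estimate cannot be removed. We also exhibit data at which no locally valid error bound that is upper semicontinuous in the force can tend to zero.

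**Keywords** A posteriori error analysis • Adjoint state • Counterexample • Graded meshes • Obstacle problem • Optimal control

**Mathematics Subject Classification.** Primary 65K15; Secondary 49M25; 65N30; 65N50.

## 1 Introduction

Optimally controlled obstacle problems are mathematical programs with complementarity constraints. Their optimality systems involve a state $y$, a control $u$, an adjoint state $p$, and a multiplier $\mu$ [14, 15]. Gaevskaya, Hintermüller, Hoppe, and Löbhard [7] proved two results on the finite element approximation of these systems.

First, on nested and limit dense spaces, bounded sequences of discrete C-stationary points have convergent subsequences [7, Theorem 4.2]. The convergence is strong for states and controls, but only weak for adjoint states and multipliers. Second, a residual estimator $\eta_h$ satisfies

$$\|y-y_h\|_1^2+\|p-p_h\|_1^2+\|u-u_h\|_0^2\lesssim \eta_h^2+e^c_{h,rel}+\operatorname{osc}^2_{h,rel}\tag{1.1}$$

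[7, Theorem 5.1]. The consistency error $e^c_{h,rel}$ depends on the unknown solution and is approximated heuristically. Thus the a posteriori analysis uses a norm in which convergence has not been established. We determine how far this gap can be closed.

The question is not answered by the related work known to us. The a priori estimates of Meyer and Thoma [13] measure the control in $L^2$. Ahmad Ali, Deckelnick, and Hinze [1] treat global minimizers and again obtain weak convergence of the adjoint states. The estimators in [9, 12] are goal oriented.

The mechanism behind our examples is the concentration on many small holes discovered by Cioranescu and Murat [5]; see also [2] for the failure of strong convergence of supersolutions. Harder and Wachsmuth [8] and Rauls and Wachsmuth [16] used this mechanism to describe limiting normals and generalized derivatives for the obstacle problem. There the approximating sequences can be chosen freely. In our main example the data are fixed, and each discrete problem has exactly one C-stationary point.

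Sections 2 and 3 introduce the continuous and discrete problems. Let $h$ and $\underline h$ be the largest and smallest mesh sizes. In Sect. 4 we show that C-stationarity always gives

$$\limsup_{h\to0}|p-p_h|_1^2\le\langle\mu,p\rangle .\tag{1.2}$$

We then prove the first main result: on nonobtuse meshes the adjoint states converge strongly if $h$ and their $L^2$-error are bounded by a positive power of $\underline h$ (Theorem 4.1). For convex domains, zero obstacle, and nonnegative desired state, it suffices that $\underline h\ge h^s$ for a fixed $s$ (Corollary 4.2).

Section 5 contains the second main result. Within that same class, $s$ cannot be replaced by any function of $h$ that tends to infinity. In the counterexample, (1.2) is an equality with positive right-hand side, while $\eta_h\to0$ (Theorem 5.1). Section 6 draws the consequences for a posteriori error control.

The force in Theorem 5.1 is only asserted to lie in $L^2$. The meshes are constructed together with it, and we do not claim that a particular marking strategy generates them.

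## 2 The Optimal Control Problem

### 2.1 Notation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $V:=H_0^1(\Omega)$, and $a(v,w):=\int_\Omega\nabla v\cdot\nabla w$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$. The norm and seminorm of $H^k(D)$ are $\|\cdot\|_{k,D}$ and $|\cdot|_{k,D}$, with $D$ omitted if $D=\Omega$. The maximum norm is $\|\cdot\|_\infty$, and $G:=(-\Delta)^{-1}:V^*\to V$. Constants hidden in $\lesssim$ may depend on the data and on shape regularity, but not otherwise on the mesh.

### 2.2 The Problem and a Sufficient Optimality Condition

We take the problem of [7] with zero obstacle, zero shift control, and regularization parameter one. Given $f,y^d\in L^2(\Omega)$, it reads

$$\text{minimize }\ J(y,u):=\tfrac12\|y-y^d\|_0^2+\tfrac12\|u\|_0^2\tag{2.1a}$$

over $(y,\sigma,u)\in V\times V^*\times L^2(\Omega)$, subject to

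$$-\Delta y=f+u-\sigma,\qquad y\le0,\quad\sigma\ge0,\quad\langle\sigma,y\rangle=0.\tag{2.1b}$$

A global minimizer exists [15]. Suppose that a feasible point admits $(p,\mu)\in V\times V^*$ with

$$-\Delta p=y^d-y-\mu,\quad u=p,\quad p\ge0,\quad\mu\ge0,\quad\langle\sigma,p\rangle=\langle\mu,y\rangle=0.\tag{2.2}$$

Expanding $J$ and using the two differential equations, we obtain for every feasible $(y',\sigma',u')$

$$J(y',u')-J(y,u)=\tfrac12\|y'-y\|_0^2+\tfrac12\|u'-u\|_0^2+\langle\sigma',p\rangle-\langle\mu,y'\rangle\ge\tfrac12\|u'-u\|_0^2 .\tag{2.3}$$

Hence the point is the unique global minimizer. This argument is known; see [1, 3, 14].

## 3 Finite Element Approximation

Let $\{\mathcal T_h\}$ be a shape regular sequence of conforming triangulations. We put

$$h_T:=(2|T|)^{1/2},\qquad h:=\max_T h_T\to0,\qquad\underline h:=\min_T h_T .$$

The space of continuous piecewise linear functions in $V$ is $V_h$, with nodal basis $\{\varphi_b\}$, nodal interpolation $I_h$, and Ritz projection $R_h$. For an interior edge $E$, let $j_E(v)$ be the jump of the normal derivative of $v\in V_h$ across $E$.

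If the mesh is nonobtuse, that is, no angle exceeds $\pi/2$, then

$$a(v,w)=\sum_{E=[b,b']}c_E\,(v(b)-v(b'))(w(b)-w(b')),\qquad c_E\ge0,\quad v,w\in V_h.\tag{3.1}$$

This yields the discrete maximum principle: if $a(v,\varphi_b)\le0$ at every node with $v(b)>0$, then $v\le0$.

### 3.1 Discrete Stationarity

The discrete problem is (2.1) with the obstacle problem posed in $V_h$. Discrete multipliers are combinations of Dirac measures at interior nodes, and $\langle\!\langle\mu_h,v\rangle\!\rangle:=\sum_b\mu_h(b)v(b)$.

**Definition 3.1.** A tuple $(y_h,\sigma_h,u_h,p_h,\mu_h)$ with $y_h,p_h\in V_h$ and $u_h=p_h$ is a *discrete C-stationary point* if, for all $v\in V_h$ and all interior nodes $b$,

$$a(y_h,v)=(f+p_h,v)-\langle\!\langle\sigma_h,v\rangle\!\rangle,\tag{3.2a}$$
$$a(p_h,v)=(y^d-y_h,v)-\langle\!\langle\mu_h,v\rangle\!\rangle,\tag{3.2b}$$
$$y_h(b)\le0\le\sigma_h(b),\qquad\sigma_h(b)y_h(b)=\sigma_h(b)p_h(b)=\mu_h(b)y_h(b)=0,\tag{3.2c}$$
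$$\mu_h(b)p_h(b)\ge0.\tag{3.2d}$$

This is [7, Definition 3.4], with the sign condition imposed at every biactive node. We will often assume:

**(A)** $\Omega$ is convex, $y^d\ge0$, and the meshes are nonobtuse.

**Proposition 3.2.** *Let (A) hold.*

*(i) Each discrete problem has exactly one C-stationary point. It satisfies $p_h\ge0$ and $\mu_h\ge0$, is the unique global minimizer, and depends continuously on $f\in L^2(\Omega)$.*

*(ii) Problem (2.1) has a unique global minimizer, which satisfies (2.2). Moreover, $p_h\rightharpoonup p$ in $V$ and $\|y-y_h\|_1+\|p-p_h\|_0\lesssim h^{1/2}$.*

*Proof.* (i) A discrete minimizer exists. It satisfies (3.2a)–(3.2c), with $p_h(b),\mu_h(b)\ge0$ wherever $y_h(b)=\sigma_h(b)=0$; see [13], also recalled in [1, Theorem 4.1]. Hence it is C-stationary.

Now take any C-stationary point, and note that $y^d-y_h\ge0$. If $p_h(b)<0$, then $\mu_h(b)\le0$ and so $a(p_h,\varphi_b)\ge0$. The maximum principle gives $p_h\ge0$. Where $p_h(b)>0$, (3.2d) gives $\mu_h(b)\ge0$. Where $p_h(b)=0$, the same follows from $a(p_h,\varphi_b)\le0$ and (3.2b).

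The discrete version of (2.3) therefore holds for all $u'\in L^2(\Omega)$, which proves optimality and uniqueness. Comparison with the control $-f$ bounds $y_h$ and $u_h$ in $L^2$ by the data. Since the conditions (3.2) are closed, boundedness and uniqueness imply continuous dependence.

(ii) Let $S,S_h$ be the control-to-state maps and $J^{red},J_h^{red}$ the reduced objectives. Falk's estimate [6] states that $\|Su-S_hu\|_1\lesssim h\|f+u\|_0$. For any global minimizer $u$ it gives

$$\tfrac12\|u-u_h\|_0^2\le J_h^{red}(u)-J_h^{red}(u_h)\le (J_h^{red}-J^{red})(u)+(J^{red}-J_h^{red})(u_h)\lesssim h .$$

This proves uniqueness and, with $p:=u$ and the Lipschitz continuity of $S$, the error bound. Testing (3.2b) with $p_h$ bounds $p_h$ in $V$. We obtain (2.2) by passing to the limit, using $y_h\to y$ and $p_h\rightharpoonup p$ in $V$. □

### 3.2 The Residual Estimator

For a union $P$ of closed triangles, possibly empty, define

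$$\bar\eta_h(P)^2:=\sum_T\operatorname{diam}(T)^2\big(\|f+u_h\|_{0,T}^2+\|y^d-y_h\|_{0,T}^2\big)+\sum_E|E|^2j_E(y_h)^2+\sum_{E\not\subset P}|E|^2j_E(p_h)^2 .$$

The squared estimator $\eta_h^2$ of [7, (5.3)–(5.5)] consists of some of the terms of $\bar\eta_h(\emptyset)^2$. In particular, it omits the jumps of $p_h$ on active edges. We only need the consequence

$$\eta_h\le\bar\eta_h(P)\quad\text{if }y_h=0\text{ on }P,\tag{3.3}$$

and the following standard bound, obtained from the scaled trace inequality:

$$\Big(\sum_E|E|^2j_E(v)^2\Big)^{1/2}\lesssim|v-z|_1+h\|z\|_2,\qquad v\in V_h,\ z\in H^2(\Omega).\tag{3.4}$$

### 3.3 The Ritz Projection on Graded Meshes

We need pointwise estimates that do not depend on $\underline h$. The proof uses Stampacchia's truncation method, as in Ciarlet and Raviart [4].

**Lemma 3.3.** *On nonobtuse meshes of the unit square, every $z\in V\cap H^2(\Omega)$ satisfies*

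$$\|z-R_hz\|_\infty\lesssim h\|z\|_2,\tag{3.5a}$$
$$\|z-R_hz\|_\infty\lesssim h^{4/3}\|z\|_{W^{2,4}}\quad\text{if }z\in W^{2,4}(\Omega),\tag{3.5b}$$
$$\|z-R_hz\|_{L^{4/3}}\lesssim h^{4/3}\|\Delta z\|_{L^1}.\tag{3.5c}$$

*Proof.* Let $e:=R_hz-I_hz$ and $F:=\|\nabla(z-I_hz)\|_{L^4}$. For $t>0$ put $e_t:=I_h(e-t)^+$ and $A(t):=\sum_{e(b)>t}|\operatorname{supp}\varphi_b|$. By (3.1),

$$|e_t|_1^2\le a(e,e_t)=a(z-I_hz,e_t)\le FA(t)^{1/4}|e_t|_1 .$$

The Sobolev inequality $\|v\|_{L^8}\lesssim|\{v\ne0\}|^{1/8}|v|_1$ then yields

$$A(t')\lesssim F^8(t'-t)^{-8}A(t)^3,\qquad t'>t .$$

Stampacchia's lemma [10, Chap. II, Lemma B.1] gives $\max e\le t+CFA(t)^{1/4}$. We insert $A(t)\lesssim t^{-2}\|e\|_0^2$, optimize in $t$, and treat $-e$ likewise. The result is

$$\|e\|_\infty\lesssim F^{2/3}\|e\|_0^{1/3}.$$

Here $\|e\|_0\lesssim h^2\|z\|_2$, while $F\lesssim h^{1/2}\|z\|_2$ and $F\lesssim h\|z\|_{W^{2,4}}$. Adding the interpolation error proves (3.5a) and (3.5b).

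By odd reflection, $G$ maps $L^4$ boundedly into $W^{2,4}$ on the square. Thus (3.5c) follows from (3.5b) and the identity $(z-R_hz,\phi)=(-\Delta z,G\phi-R_hG\phi)$. □

## 4 Convergence Analysis of the Adjoint States

**Theorem 4.1.** *Consider discrete C-stationary points with $y_h\to y$ in $L^2(\Omega)$ and $p_h\rightharpoonup p$ in $V$, and set $\mu:=y^d-y+\Delta p$.*

*(i) We have*

$$|p-p_h|_1^2=\langle\mu,p\rangle-\langle\!\langle\mu_h,p_h\rangle\!\rangle+o(1).\tag{4.1}$$

*In particular, (1.2) holds.*

*(ii) If the meshes are nonobtuse and $h+\|p-p_h\|_0\lesssim\underline h^{\gamma}$ for some $\gamma>0$, then $p_h\to p$ in $V$.*

*Proof.* Put $g_h:=y^d-y_h$ and $g:=y^d-y$. Weak convergence gives $|p-p_h|_1^2=|p_h|_1^2-|p|_1^2+o(1)$. Testing the adjoint equations with $p_h$ and $p$ yields (4.1), and (1.2) follows from (3.2d).

For (ii), it suffices to prove

$$\langle\!\langle\mu_h,\chi p_h\rangle\!\rangle\to\langle\mu,\chi p\rangle\qquad\text{for all }\chi\in C_c^\infty(\Omega),\ 0\le\chi\le1.\tag{4.2}$$

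Indeed, (3.2d) and (4.2) imply $\liminf\langle\!\langle\mu_h,p_h\rangle\!\rangle\ge\langle\mu,\chi p\rangle$. By Hardy's inequality we can let $\chi p\to p$ in $V$, and then (4.1) gives the assertion.

We first bound the mass of $\mu_h$ on small squares. Let $w_h:=I_h|p_h|$. By (3.2d), at each node there is a sign $s\in\{\pm1\}$ with $sp_h(b)=|p_h(b)|$ and $s\mu_h(b)=|\mu_h(b)|$. From (3.1) we get $a(w_h,\varphi_b)\le s\,a(p_h,\varphi_b)$, whence

$$|\mu_h(b)|\le(|g_h|,\varphi_b)-a(w_h,\varphi_b).\tag{4.3}$$

Set $r:=\underline h^{\gamma/2}$. Then $h\lesssim r^2$, $|w_h|_1\le|p_h|_1$, and $\|w_h-|p|\|_0\lesssim r^2$. Passing to the limit in (4.3) shows that $\nu:=|g|+\Delta|p|$ is a nonnegative element of $V^*$. It is therefore a Radon measure with finite logarithmic energy on compact subsets of $\Omega$.

Cover a fixed compact neighborhood of $\operatorname{supp}\chi$ by grid squares $Q$ of side $r$, and denote concentric dilates by $kQ$. Choose smooth $0\le\phi_Q\le1$, equal to one on $Q$ and supported in $3Q$, with $\|\phi_Q\|_2\lesssim r^{-1}$. Multiplying (4.3) by $\phi_Q(b)$ and summing gives

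$$\begin{aligned}m_Q:=\sum_{b\in Q}|\mu_h(b)|&\le(|g_h|,I_h\phi_Q)-a(|p|,\phi_Q)+(w_h-|p|,\Delta\phi_Q)+a(w_h,\phi_Q-I_h\phi_Q)\\&\lesssim r\|g_h\|_{0,5Q}+\nu(3Q)+r^{-1}\|w_h-|p|\|_{0,5Q}+hr^{-1}|w_h|_{1,5Q}.\end{aligned}$$

With integration restricted to a fixed compact subset of $\Omega\times\Omega$, finite energy gives

$$\sum_Q\nu(3Q)^2\lesssim\frac1{|\log r|}\iint_{|x-x'|\le5r}\log\frac1{|x-x'|}\,d\nu(x)\,d\nu(x')=o(|\log r|^{-1}).$$

The squares of the other terms sum to $O(r^2)$. Hence

$$\sum_Qm_Q^2=o(|\log r|^{-1}).\tag{4.4}$$

Now let $v:=\chi p_h$, and let $v_r$ be its mollification at radius $r$. We bound the oscillation of $v$ on $3Q$ by the Riesz potential of its gradient, split that integral at distance $\underline h$, and use an inverse inequality on the inner part. This gives

$$\|v-v_r\|_{L^\infty(Q)}\lesssim\sup_{x\in3Q}\int_{3Q}\frac{|\nabla v(x')|}{|x-x'|}\,dx'\lesssim|\log\underline h|^{1/2}\|p_h\|_{1,5Q}.$$

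Since $|\log\underline h|=(2/\gamma)|\log r|$, (4.4) and the Cauchy–Schwarz inequality imply $\langle\!\langle\mu_h,v-v_r\rangle\!\rangle\to0$.

Finally, $\|v_r\|_2\lesssim r^{-1}$. Testing (3.2b) with $I_hv_r$ yields

$$|\langle\!\langle\mu_h,v_r\rangle\!\rangle-\langle\mu,v_r\rangle|\lesssim\|y-y_h\|_0+(h+\|p-p_h\|_0)\,r^{-1}\to0 .$$

As $v_r\rightharpoonup\chi p$ in $V$, (4.2) follows. □

**Corollary 4.2.** *Let (A) hold, and let $\underline h\ge h^s$ for a fixed $s\ge1$. Then $p_h\to p$ in $V$ for every $f\in L^2(\Omega)$.*

*Proof.* By Proposition 3.2, Theorem 4.1(ii) applies with $\gamma=1/(2s)$. □

*Remark 4.3.* The proof of Theorem 4.1 uses only (3.2b) and (3.2d). It therefore covers the general obstacles, shift controls, and regularization parameters of [7]. The extended multipliers $\hat\mu_h=y^d-y_h+\Delta p_h$ of [7] converge strongly in $V^*$ exactly when $p_h$ converges strongly in $V$.

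## 5 Sharpness of the Grading Condition

From now on $\Omega=(0,1)^2$ and $y^d=1$.

**Theorem 5.1.** *Let $\Lambda:(0,1)\to[1,\infty)$ satisfy $\Lambda(h)\to\infty$ as $h\to0$. There are $f\in L^2(\Omega)$ and a nested sequence of conforming bisection meshes, consisting of right isosceles triangles, with*

$$h\to0,\qquad\underline h\ge h^{\Lambda(h)},$$

*such that the unique continuous and discrete global minimizers satisfy*

$$\lim_{h\to0}|p-p_h|_1^2=\langle\mu,p\rangle>0,\qquad\lim_{h\to0}\eta_h=0 .$$

*Moreover, the contact set $\{y=0\}$ has Lebesgue measure zero.*

All assumptions of [7, Theorem 4.2] hold in this example, as does strict complementarity in the sense of [7, Definition 2.7]. Yet no subsequence of $p_h$ or $\hat\mu_h$ converges strongly.

The proof rests on four lemmas. We move the discrete multiplier deep into locally refined patches, where it pulls $p_h$ down to almost zero. The continuous multiplier is prevented from following it, because the continuous state stays below the obstacle there, although the discrete state touches it.

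### 5.1 The Meshes and Two Local Constructions

For $h=2^{-k}$, divide $\Omega$ into squares of side $2h$ and cut each along its diagonals and midlines. Call this mesh $\mathcal U_h$. The patch of an interior node $x_0\in(2h\mathbb Z)^2$ is $x_0+[-h,h]^2$.

With $x_0$ as origin, put $A_j:=2^{-j}h(1,0)$ and $C_j:=2^{-j}h(1,1)$. Two bisections split the triangle $[0,A_j,C_j]$ into

$$[A_j,C_j,C_{j+1}],\qquad[A_j,A_{j+1},C_{j+1}],\qquad[0,A_{j+1},C_{j+1}].\tag{5.1}$$

Doing this in all eight octants for $j=0,\dots,M-1$ produces a *tower of depth $M$*. It adds no nodes on the boundary of the patch. A mesh obtained by inserting towers of depth $M$ into disjoint patches is conforming and has $\underline h=2^{-M}h$. It is refined by $\mathcal U_{h'}$ whenever $h'\le\underline h$.

Let $\ell(b):=\log_2(h/|b-x_0|)$. Besides its center, the tower has four nodes for each value $\ell\in\{-\frac12,0,\frac12,\dots,M\}$. For an integer $0\le L\le M-1$, define:

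- $D_L\in V_h$ by the nodal values $\min(\ell^+,L)$ in the patch and zero elsewhere;
- the probability measure $\pi_L$ with mass $3/20$ at each node with $\ell=L$, and mass $1/20$ at each node with $\ell=L\pm\frac12$.

Then $0\le D_L\le L$, $D_L$ vanishes outside the patch, and $D_L\ge L-\frac12$ on $\operatorname{supp}\pi_L$.

**Lemma 5.2.** *For all $v\in V_h$ we have $a(D_L,v)=10\,\langle\!\langle\pi_L-\pi_0,v\rangle\!\rangle$.*

*Proof.* A right isosceles triangle contributes $\frac12$ to $c_E$ for each leg, and nothing for the hypotenuse. Triangles outside the patch and those containing its center can be ignored, since $D_L$ is constant on them.

By (5.1), the remaining triangles couple a node with total weight one to each existing level at distance $\frac12$ or $1$ from its own. With $F(t):=\min(t^+,L)$ and $t=\ell(b)$, we obtain

$$a(D_L,\varphi_b)=4F(t)-F(t-1)-F(t-\tfrac12)-F(t+\tfrac12)-F(t+1).$$

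This also holds at the first and last levels, because the differences to the missing levels vanish. For $t^+$ in place of $F$, the right-hand side equals $-\frac12,-\frac32,-\frac12$ at $t=-\frac12,0,\frac12$, and zero at all other levels. The claim follows from $F(t)=t^+-(t-L)^+$. □

The next lemma provides a function whose Ritz projection has a larger maximum than the function itself. Identity (5.2) in its proof is Maxwell's equilibrium relation for polyhedral surfaces [11].

**Lemma 5.3.** *Extend the pattern of $\mathcal U_h$ to the plane and scale it to $h=1$. Let $P_0:=[-1,1]^2$ and $\Phi:=\sum_{b\in P_0}\varphi_b$. There is $W\in C_c^\infty(\mathbb R^2)$ with $W\le7/8$ such that*

$$\int_{\mathbb R^2}\nabla(W-\Phi)\cdot\nabla v=0$$

*for all continuous piecewise linear $v$. The same $W$ works after a tower of any depth is inserted into $P_0$.*

*Proof.* Consider first the mesh without a tower. The jumps of $\nabla v$ around a node $b$ sum to zero. After rotation by a right angle, this reads

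$$\sum_{E=[b,b']}j_E(v)\,\frac{b'-b}{|E|}=0 .\tag{5.2}$$

Put $\xi(b):=b$ for $b\in P_0$ and $\xi(b):=0$ otherwise, and define

$$s_E:=|E|^{-2}(\xi(b')-\xi(b))\cdot(b'-b).$$

Multiplying (5.2) by $\xi(b)$ and summing gives $\sum_E|E|s_Ej_E(v)=0$. By elementwise integration by parts, it therefore suffices that $W$ has, on each edge, the mean value

$$t_E:=\frac1{|E|}\int_E\Phi-\frac{s_E}8 .$$

If $E\subset P_0$, then $t_E=7/8$. If exactly one endpoint lies in $P_0$, then $t_E\le\frac12+\frac{\sqrt2}8<\frac78$. Otherwise $t_E=0$.

Choose $W_0\in C_c^\infty(\mathbb R^2)$ with $0\le W_0\le7/8$ and $W_0=7/8$ on $[-2,2]^2$. Its edge means are at least $t_E$, with equality on the edges in $P_0$ and on all but finitely many others. Correct each remaining mean by subtracting a nonnegative smooth bump at the midpoint of the edge, whose support meets neither $P_0$ nor another edge. This defines $W$.

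Inserting a tower changes neither $\Phi$ nor the restrictions of the test functions to the complement of $P_0$. Since $W-\Phi$ is constant on $P_0$, the identity persists. □

### 5.2 Admissible Pairs

Let $K:=[\frac14,\frac34]^2$ and $Z(y):=\{x\in\Omega\mid y(x)=0\}$. The Green function of the square lies between $0$ and $(2\pi)^{-1}\log(2/|x-x'|)$, and $G1\le\frac18$. Consequently,

$$\|Gv\|_\infty\lesssim\|v\|_{L^{4/3}},\qquad\|Gv\|_\infty\le\tfrac18\|v\|_\infty .\tag{5.3}$$

**Definition 5.4.** With $y\in V\cap W^{2,4}(\Omega)$ and $\mu\in C_c^\infty(\Omega)$ we associate

$$p:=G(1-y-\mu),\qquad f:=-\Delta y-p .$$

The pair $(y,\mu)$ is *admissible* if:

1. $y\le0$, $Z(y)\subset\operatorname{int}K$, and $\operatorname{ess\,inf}_{\Omega\setminus K}\Delta y>0$;
2. $\mu\ge0$, $\mu\ne0$, and $\operatorname{supp}\mu\subset\operatorname{int}Z(y)$;
3. $p>0$ on $K$.

For an admissible pair, $p$ is superharmonic outside $K$, so $p\ge0$ in $\Omega$. Thus (2.1b) and (2.2) hold with $\sigma=0$ and $u=p$, and $\langle\mu,p\rangle>0$.

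Admissible pairs exist. Take $y=-(1-\chi_0)G1$, where $\chi_0\in C_c^\infty(\operatorname{int}K)$ has values in $[0,1]$ and equals one on a disc. Then take any nonzero smooth $0\le\mu\le\frac12$ supported inside that disc.

Let $(y^0,\mu^0)$ be admissible and $\varepsilon$ dyadic. Denote by $Q_1,\dots,Q_N$ the dyadic squares of side $\varepsilon$ for which $m_i:=\int_{Q_i}\mu^0>0$, and by $x_i$ their centers. For small $\varepsilon$,

$$N\le\varepsilon^{-2},\qquad m_i\lesssim\varepsilon^2,\qquad Q_i\subset Z(y^0).$$

**Lemma 5.5.** *Let $\theta$ be a smooth probability density supported in $[-1,1]^2$, and set*

$$\theta_i:=\rho^{-2}\theta((\cdot-x_i)/\rho),\qquad\mu:=\sum_im_i\theta_i .\tag{5.4}$$

*If $\varepsilon\to0$, $\rho/\varepsilon\to0$, and $\varepsilon^2|\log\rho|\to0$, then $G(\mu-\mu^0)\to0$ uniformly and in $V$.*

*Proof.* Fix a small $s>0$ and let $x\in\Omega$. The measures $\mu$ and $\mu^0$ have equal mass on each $Q_i$. By uniform continuity of the Green function away from the diagonal, the squares at distance at least $s$ from $x$ contribute $o(1)$ to $G(\mu-\mu^0)(x)$, uniformly in $x$.

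By the logarithmic bound on the Green function, the squares at distance between $\varepsilon$ and $s$ contribute $O(s^2|\log s|)$. The boundedly many remaining squares contribute $O(\varepsilon^2|\log\rho|)$. Since $s$ is arbitrary, the convergence is uniform. Finally,

$$|G(\mu-\mu^0)|_1^2\le2\|\mu^0\|_{L^1}\|G(\mu-\mu^0)\|_\infty .\qquad\square$$

### 5.3 The Perturbation Step

**Lemma 5.6.** *Let $(y^0,\mu^0)$ be admissible with adjoint state $p^0$, and let $\delta>0$. There are an admissible pair $(y,\mu)$ and a mesh, obtained from some $\mathcal U_h$ by inserting towers into disjoint patches with union $P$, such that*

$$h<\delta,\qquad\underline h\ge h^{\Lambda(h)},\qquad\|y-y^0\|_2+|p-p^0|_1<\delta,\qquad|Z(y)|<\delta .\tag{5.5}$$

*Moreover, the discrete solution for the force $f$ associated with $(y,\mu)$ satisfies*

$$\langle\!\langle\mu_h,p_h\rangle\!\rangle<\delta,\qquad\bar\eta_h(P)<\delta,\qquad\mu_h(b)>0\ \text{ for all nodes }b\in P.\tag{5.6}$$

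*Proof.* Fix $\kappa\in(0,1)$ with $2\kappa\|\mu^0\|_{L^1}\|p^0\|_\infty<\delta$. We let $h\to0$ through dyadic values. Constants may depend on $\kappa$, $y^0$, and $\mu^0$.

*Step 1: The mesh and the continuous multiplier.* Put $n:=\log_2(1/h)$ and $\lambda:=\min(\Lambda(h),n)^{1/3}\to\infty$. Choose $\varepsilon$ dyadic and $M$ according to

$$\lambda n\le\varepsilon^{-2}<4\lambda n,\qquad M:=\lceil\lambda\varepsilon^{-2}\rceil .$$

Insert a tower of depth $M$ into each patch $P_i:=x_i+[-h,h]^2$. Let $B$ be the set of nodes in $P:=\bigcup_iP_i$. For small $h$ we have $n+M\le n\Lambda(h)$, which is the required grading condition. Also $N\lesssim|\log h|^2$.

On the reference patch, choose a smooth probability density $\theta$ such that

$$\int\theta\varphi_b\ge(1-\kappa)\pi_0(\{b\})\quad\text{for every node }b.\tag{5.7}$$

For this, place the mass $\pi_0(\{b\})$ in a small disc close to $b$, inside one of the eight triangles of type $[A_0,C_0,C_1]$. Choose also a smooth cut-off with values in $[0,1]$ that equals one near $\operatorname{supp}\theta$ and is supported in the interiors of these triangles. Let $\chi$ be the sum of its rescaled copies on the patches $P_i$.

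Define $\mu$ by (5.4) with $\rho=h$. Lemma 5.5 applies, and

$$\|\mu\|_{L^1}=\|\mu^0\|_{L^1},\qquad\|\mu\|_0\lesssim\varepsilon/h .\tag{5.8}$$

*Step 2: The discrete state.* Let $\beta:=h^{5/4}$. Fix $\zeta\in C_c^\infty(\operatorname{int}K)$ with $0\le\zeta\le1$ and $\zeta=1$ near $Z(y^0)$, and put

$$z:=y^0-\beta\zeta,\qquad Y:=R_hz .$$

Then $z=-\beta$ on each $Q_i$. For small $h$, we have $z\le-\beta$ on a fixed compact neighborhood $K'\subset\Omega$ of $K$. By (3.5b), $\|Y-z\|_\infty\lesssim h^{4/3}$, so $Y<0$ on $K'$. At interior nodes outside $K'$ we have $a(Y,\varphi_b)=(-\Delta y^0,\varphi_b)\le0$. Hence $Y\le0$ in $\Omega$.

Define $y_h$ by replacing the values of $Y$ on $B$ by zero. Thus $y_h\le0$, $y_h=0$ on $P$, and

$$y_h=Y-v_0+\beta\sum_{b\in B}\varphi_b,\qquad v_0:=\sum_{b\in B}(Y(b)+\beta)\varphi_b,\qquad\|v_0\|_\infty\lesssim h^{4/3}.$$

We now represent $y_h$ as the Ritz projection of a function that is negative on $K$. At nodes interior to $P$ we have $a(v_0,\varphi_b)=a(z,\varphi_b)=0$. So $a(v_0,\varphi_b)$ is nonzero only at boundedly many nodes per patch, where it is $O(h^{4/3})$. Each such node is a vertex of an unrefined triangle. Let $\varphi_b^*$ be the corresponding $L^2$-dual basis function on that triangle, and put

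$$F:=\sum_ba(v_0,\varphi_b)\varphi_b^* .$$

Then $F$ is bounded and supported in $K$, $R_hGF=v_0$, and $\|F\|_0\lesssim N^{1/2}h^{1/3}$. By (3.5a),

$$\|GF\|_\infty\lesssim N^{1/2}h^{4/3}=o(\beta).$$

With $W$ from Lemma 5.3, set

$$w:=z-GF+\beta\sum_iW((\cdot-x_i)/h)\in V\cap W^{2,4}(\Omega).$$

The copies of $W$ have disjoint supports, contained in the squares $Q_i$. Therefore

$$R_hw=y_h,\qquad w\le-\tfrac18\beta+o(\beta)\ \text{ on }K,\qquad|w|\lesssim\beta\ \text{ on }P,\qquad\Delta w=\Delta y^0\ \text{ in }\Omega\setminus K.\tag{5.9}$$

Furthermore,

$$\|w-y^0\|_2\lesssim\beta+N^{1/2}(h^{1/3}+\beta/h)\to0,\qquad\|w-y_h\|_0\lesssim h^2\|w\|_2\lesssim h^2.\tag{5.10}$$

*Step 3: The discrete adjoint state.* Let $q:=G(1-y_h-\mu)$. Lemmas 3.3 and 5.5, together with (5.8) and (5.10), give

$$\|q-p^0\|_\infty\to0,\qquad\|q-R_hq\|_\infty\lesssim h\|q\|_2\lesssim\varepsilon,\qquad\|q-R_hq\|_{L^{4/3}}\lesssim h^{4/3}.\tag{5.11}$$

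Write $D^i_L$ and $\pi^i_L$ for the objects of Lemma 5.2 on $P_i$, and define

$$L_i:=\min\big(\lfloor10p^0(x_i)/m_i\rfloor,\,M-1\big),\qquad d:=\frac{1-\kappa}{10}\sum_im_iD^i_{L_i}.$$

Let $d_\tau\in V_h$ solve $a(d_\tau,v)=\tau\sum_{b\in B}v(b)$ for all $v\in V_h$. We choose $\tau>0$ so small that $\tau\operatorname{card}(B)+\|d_\tau\|_\infty+|d_\tau|_1\le h^2$. Set

$$p_h:=R_hq-d-d_\tau .$$

By Lemma 5.2, equation (3.2b) holds with

$$\langle\!\langle\mu_h,v\rangle\!\rangle=\sum_im_i\big[(\theta_i,v)-(1-\kappa)\langle\!\langle\pi_0^i,v\rangle\!\rangle\big]+(1-\kappa)\sum_im_i\langle\!\langle\pi^i_{L_i},v\rangle\!\rangle+\tau\sum_{b\in B}v(b).\tag{5.12}$$

By (5.7), the first sum is a nonnegative measure on $B$ of mass $\kappa\|\mu^0\|_{L^1}$. Hence $\mu_h$ is positive on $B$ and zero elsewhere.

By (5.11), $p_h=p^0-d+o(1)$ uniformly. Since $0\le d\le(1-\kappa)p^0(x_i)$ on $P_i$ and $\min_Kp^0>0$, we have $p_h>0$ on $P$ for small $h$. Thus (3.2c) and (3.2d) hold with $\sigma_h:=0$.

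If $L_i=\lfloor10p^0(x_i)/m_i\rfloor$, then $p_h\le\kappa p^0(x_i)+o(1)$ on $\operatorname{supp}\pi^i_{L_i}$, uniformly in $i$. For the other indices, $m_i\lesssim1/M$, so their total mass is $O(N/M)=O(1/\lambda)$. Taking $v=p_h$ in (5.12), we conclude that

$$\limsup_{h\to0}\langle\!\langle\mu_h,p_h\rangle\!\rangle\le2\kappa\|\mu^0\|_{L^1}\|p^0\|_\infty<\delta .\tag{5.13}$$

*Step 4: The continuous state.* Define $e\in C(\bar\Omega)$, $y$, and $p$ by

$$y=(1-\chi)(w+e),\qquad p=G(1-y-\mu),\qquad e=G(p-p_h).\tag{5.14}$$

By (5.3), this is a fixed point equation for $e$ with contraction constant at most $1/64$. Its solution satisfies

$$p-p_h=r-G((1-\chi)e),\qquad r:=G(y_h-w+\chi w)+(q-R_hq)+d+d_\tau .$$

The function $d$ is uniformly bounded and supported in $P$, and $|P|=4Nh^2$. Hence (5.9)–(5.11) give

$$\|r\|_{L^{4/3}}\lesssim h^2+\beta N^{1/2}h+h^{4/3}+(Nh^2)^{3/4}\lesssim h^{4/3},\qquad\|r-d\|_\infty\to0 .$$

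Using $e=Gr-G^2((1-\chi)e)$ and (5.3), we obtain successively

$$\|e\|_\infty\lesssim h^{4/3}=o(\beta),\qquad\|p-p_h-d\|_\infty\to0,\qquad\|e\|_2\lesssim\|p-p_h\|_0\to0 .$$

By (5.9), $w+e<0$ on $K$ for small $h$. Outside $K$, the function $\Delta(w+e)=\Delta y^0-(p-p_h)$ has a positive lower bound. The strong maximum principle gives $w+e<0$ throughout $\Omega$. Thus $y\in V\cap W^{2,4}(\Omega)$, $y\le0$, and $Z(y)=\{\chi=1\}\subset P$. This set contains a neighborhood of $\operatorname{supp}\mu$.

Since $y^0=0$ on $P$, the product rule and the scaled interpolation inequality on the patches yield

$$\|\chi(w+e)\|_2\lesssim|w+e-y^0|_{2,P}+h^{-2}\|w+e\|_{0,P}\lesssim o(1)+N^{1/2}\beta/h\to0 .$$

Therefore $y\to y^0$ in $H^2(\Omega)$. By Lemma 5.5, $p\to p^0$ uniformly and in $V$. For small $h$, the pair $(y,\mu)$ is thus admissible and satisfies (5.5).

*Step 5: The state equation and the estimator.* The function $\chi(w+e)$ is supported in the interiors of triangles, so it is $a$-orthogonal to $V_h$. With $f=-\Delta y-p$, (5.9) and (5.14) give

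$$(f+p_h,v)=a(y,v)-(p-p_h,v)=a(w+e,v)-a(e,v)=a(y_h,v),\qquad v\in V_h .$$

This is (3.2a). By Proposition 3.2, we have constructed the unique discrete solution for $f$.

The element residuals contribute $O(h)$ to $\bar\eta_h(P)$. By (3.4), so do the jumps of $y_h=R_hw$. For $E\not\subset P$ we have $j_E(d)=0$, so the jumps of $p_h$ contribute $O(h\|q\|_2+|d_\tau|_1)=O(\varepsilon)$. Hence $\bar\eta_h(P)\to0$. Together with (5.12) and (5.13), this proves (5.6). □

*Proof of Theorem 5.1.* Start from any admissible pair $(y^0,\mu^0)$ and apply Lemma 5.6 repeatedly, with tolerances $\delta_k\le2^{-k}$ chosen below. We obtain admissible pairs $(y^k,\mu^k)$, adjoint states $p^k$, forces $f^k$, and meshes $\mathcal T_k$. Note that $\|f^k-f^{k-1}\|_0\lesssim\delta_k$.

After step $k$ there is $\varrho_k>0$ with the following two properties:

- If $\|f'-f^k\|_0\le\varrho_k$, the discrete solution for $f'$ on $\mathcal T_k$ still satisfies (5.6) with $\delta=\delta_k$. This follows from Proposition 3.2(i).
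- If $\|y'-y^k\|_2\le\varrho_k$, then $|Z(y')|<\delta_k$. This holds because $H^2(\Omega)$ embeds in $C(\bar\Omega)$ and $|\{|y^k|\le t\}|\to|Z(y^k)|$ as $t\downarrow0$.

Choose each $\delta_j$ so small that

$$\|y^j-y^{j-1}\|_2+\|f^j-f^{j-1}\|_0\le2^{k-j}\varrho_k\qquad\text{for }1\le k<j .$$

For $j\ge2$, require also that $\delta_j$ is smaller than the smallest mesh size of $\mathcal T_{j-1}$. The meshes are then nested.

The sequences converge: $y^k\to y$ in $H^2(\Omega)$, $p^k\to p$ in $V$, $f^k\to f$ in $L^2(\Omega)$, and $\mu^k\to\mu$ in $V^*$. The limit satisfies (2.1b) and (2.2) with $\sigma=0$, so it is the unique global minimizer for $f$. If $\sum_k\delta_k$ is small enough, then

$$\langle\mu,p\rangle=(1-y,p)-|p|_1^2\ge\tfrac12\langle\mu^0,p^0\rangle>0 .$$

By the choice of the tolerances, $|Z(y)|=0$, and the discrete solution for this fixed $f$ satisfies (5.6) on every $\mathcal T_k$ with $\delta=\delta_k$. Positivity of $\mu_h$ forces $y_h=0$ on the corresponding patches, so $\eta_h\to0$ by (3.3). Finally, $\langle\!\langle\mu_h,p_h\rangle\!\rangle\to0$. Proposition 3.2(ii) and (4.1) give $|p-p_h|_1^2\to\langle\mu,p\rangle$. □

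## 6 Limits of A Posteriori Error Control

### 6.1 The Consistency Error

In Theorem 5.1, the oscillation $\operatorname{osc}_{h,rel}$ of [7] vanishes, since the shift control is zero. The efficiency related oscillation $\operatorname{osc}_{h,eff}$ is $O(h)$. We therefore obtain the following statement.

**Corollary 6.1.** *For the data and meshes of Theorem 5.1, there is no function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that*

$$|p-p_h|_1\le\omega\big(\eta_h+h+\operatorname{osc}_{h,rel}+\operatorname{osc}_{h,eff}\big)$$

*along the sequence. In particular, $e^c_{h,rel}$ cannot be dropped from (1.1), even with a constant that depends on the data.*

### 6.2 General Error Bounds

One might hope to replace $\eta_h$ by a better estimator. The next result limits this possibility even on uniform meshes. Its proof is a direct variant of the construction in [5]. We write $p(f)$ and $p_h(f)$ for the adjoint states belonging to a force $f$.

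**Theorem 6.2.** *Let $(y,\mu)$ be admissible, with force $f$ and adjoint state $p$, and fix any nonobtuse mesh. Let $\mathcal E_h:L^2(\Omega)\to[0,\infty)$ be upper semicontinuous at $f$, and suppose that*

$$|p(f')-p_h(f')|_1\le\mathcal E_h(f')$$

*for all $f'$ in an $L^2$-neighborhood of $f$. Then*

$$\mathcal E_h(f)^2\ge|p-p_h(f)|_1^2+\langle\mu,p\rangle\ge\langle\mu,p\rangle>0 .$$

*Proof.* Fix $\kappa\in(0,1)$ and a radial smooth probability density $\theta$ supported in the unit disc. Apply Lemma 5.5 to the pair $(y,\mu)$ with $\rho=\varepsilon^2$. It shows that $G(1-y-\sum_im_i\theta_i)\to p$ uniformly as $\varepsilon\to0$. Put

$$t_i:=2\pi(1-\kappa)p(x_i)/m_i,\qquad\rho_i:=\rho e^{-t_i},\qquad\theta_i^*:=\rho_i^{-2}\theta((\cdot-x_i)/\rho_i).$$

The logarithmic potential $U$ of $\theta$ is bounded on the unit disc and equals $-(2\pi)^{-1}\log|x|$ outside it. Hence

$$d_i(x):=m_iG(\theta_i^*-\theta_i)(x)=m_i\Big(\frac{t_i}{2\pi}+U\Big(\frac{x-x_i}{\rho_i}\Big)-U\Big(\frac{x-x_i}{\rho}\Big)\Big).$$

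This function vanishes for $|x-x_i|\ge\rho$. It satisfies $-Cm_i\le d_i\le(1-\kappa)p(x_i)+Cm_i$ everywhere, and $d_i=(1-\kappa)p(x_i)+O(m_i)$ on $\operatorname{supp}\theta_i^*$.

Let $\mu^*:=\sum_im_i\theta_i^*$. For small $\varepsilon$, the pair $(y,\mu^*)$ is therefore admissible. Its adjoint state $p^*$ tends to $p$ in $L^2(\Omega)$, and $\langle\mu^*,p^*\rangle\to\kappa\langle\mu,p\rangle$.

A diagonal choice with $\kappa\to0$ gives admissible pairs $(y,\mu^k)$ with $p^k\to p$ in $L^2(\Omega)$ and $\langle\mu^k,p^k\rangle\to0$. Their forces $f^k=f+p-p^k$ tend to $f$, and

$$|p^k|_1^2=(1-y,p^k)-\langle\mu^k,p^k\rangle\to|p|_1^2+\langle\mu,p\rangle .$$

In particular, $p^k\rightharpoonup p$ in $V$. On the fixed mesh, $p_h(f^k)\to p_h(f)$ by Proposition 3.2(i). Consequently,

$$|p(f^k)-p_h(f^k)|_1^2\to|p-p_h(f)|_1^2+\langle\mu,p\rangle ,$$

and upper semicontinuity proves the claim. □

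*Remark 6.3.* On the uniform meshes $\mathcal U_h$, the true error for the data of Theorem 6.2 tends to zero by Corollary 4.2. No family of bounds $\mathcal E_h$ satisfying the hypotheses of the theorem can detect this convergence.
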